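# Condensation under Normalization: Pre-Norm Transformers Solve a Semidefinite Program Before the Loss Moves

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of condensation in Transformers has so far left out normalization layers. We show that these layers change its conclusions. We study the exact gradient flow of a pre-norm Transformer with any number of layers and heads, trained on next-token prediction from Gaussian weights of scale $\varepsilon\to0$. The results hold for almost every data distribution and assume nothing about the trajectory. Two stages take place before the loss moves. In the first, the normalized embeddings converge to the solution of a Max-Cut-type semidefinite program built from the bigram statistics. Width about $\sqrt{2n}$ suffices for a vocabulary of size $n$, and the limit can have any rank up to about $\sqrt{2n}$. When this rank is at least two, the second stage is decided by the stabilizing constant $\eta$ of the normalization, with a threshold at $\eta=\varepsilon^4$. Above the threshold, the value matrices of all heads condense to one direction before attention has any effect. Below it, the norm of one random token embedding collapses, and attention takes effect without condensation.

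## 1 Introduction

Under small initialization, the rows of a weight matrix tend to align with a few directions. This phenomenon is called condensation [1, 2]. It is observed in large language models, where it has been proposed as an explanation of improved reasoning [3].

Chen and Luo [4] asked whether Transformer training can be described independently of the task, and gave a two-stage answer. The value and feed-forward matrices first blow up and condense, and the key and query matrices collapse in rank afterwards. Their theorems concern effective equations for binary classification with one layer, and rest on two hypotheses about the trajectory. Normalization is absent from both their theory and their experiments. A later study [5] lists depth, multiple heads and normalization as open directions.

Normalization cannot be treated as a correction. The existing arguments expand the loss around a saddle at the origin. A normalized network instead maps small embeddings to vectors of unit length, and their directions move faster as the initialization shrinks. This leaves a basic question: *does a normalized Transformer condense, and if so, to what?*

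We answer it for the initial stages of training, with all parameters trained together. The contributions are as follows.

1. **Semidefinite condensation.** The Gram matrix of the normalized embeddings converges to the optimum of an explicit semidefinite program (Theorem 1). This limit does not depend on the seed, the depth or the number of heads. Every rank $m$ with $m(m+1)/2\le n$ occurs on an open set of tasks (Proposition 1).
2. **Quenching.** Without a stabilizer, the effective dynamics of the heads cannot blow up. Instead, exactly one embedding norm reaches zero in finite time, almost surely (Theorem 2).
3. **A threshold for value condensation.** Let $\eta=\varepsilon^\kappa$. For $\kappa\in(2,3)\cup(3,4)$, all heads condense before the context influences the representation. For $\kappa>4$, the context enters while every head still has full rank (Theorem 3). For $\eta=0$, no head ever collapses in rank (Proposition 3).

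Throughout this range the stabilizer has a vanishing effect on the initial forward pass. It nevertheless decides whether the heads condense.

## 2 Related Works

**Training dynamics of Transformers.** The closest work is [4], whose method of stagewise effective dynamics we follow. For one unnormalized attention layer on Markov data, [5] finds rank-one condensation of the embeddings. Early weights are expressed through corpus statistics in [6, 7]. Gradual rank increase is proved in [8] for diagonal attention weights, under assumptions on the trajectory. Normalized features with a fixed classifier are analyzed in [9]. To our knowledge, the semidefinite limit, the quenching and the threshold $\eta=\varepsilon^4$ are new.

**Small initialization and normalization.** Alignment before the loss decreases is known for unnormalized networks [10, 11]. It is also known that scale invariance turns a small norm into a large effective learning rate [12], and small embeddings followed by normalization are used in practice [13]. Our conservation laws are instances of those in [14, 15].

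**Low-rank semidefinite programming.** The factorized form of the program is due to Burer and Monteiro [16], and the rank bound to Barvinok and Pataki [17]. Boumal, Voroninski and Bandeira [18] showed that generic factorized programs have no spurious second-order critical points. We use their dimension count and the standard optimality certificate. The additional work is to show that Transformer training runs such a solver, avoids its saddles despite a diverging ratio of time scales, and remains at the solution while the layers evolve.

## 3 Preliminaries

### 3.1 Basic Notations

We write $|\cdot|$ for the Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm. The standard basis of $\mathbb R^n$ is $\iota_1,\dots,\iota_n$, and $\mathbf 1$ is their sum. For a square matrix $F$, put
$$H(F)=\begin{pmatrix}0&F\\F^\top&0\end{pmatrix}.$$
Limits are taken as $\varepsilon\to0$ unless stated otherwise. Positive constants $c,C$ may depend on the architecture, the data and the random seed, but not on $\varepsilon$ or on time.

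### 3.2 Next-Token Prediction Task

A task is a probability distribution $\pi$ on pairs $(\mathbf x,y)\in[n]^s\times[n]$, where $n,s\ge2$. Let $g=\iota_y-\mathbf 1/n$ be the centered label and $f=\frac1s\sum_j\iota_{x_j}$ the vector of token frequencies in the context. Define
$$G_x=\mathbb E[g\,1_{x_s=x}],\qquad B_x=\mathbb E[gf^\top 1_{x_s=x}],\qquad G=[G_1,\dots,G_n],\qquad \Gamma=G^\top G .$$
Thus $G$ is the centered bigram table. The *bigram program* is
$$\max\ \langle\Gamma,X\rangle\quad\text{subject to}\quad X\succeq0,\quad X_{xx}=1\ \ (x\in[n]).\tag{1}$$

A matrix $U$ with $n$ unit columns $u_x$, in any dimension, is *critical* if $U\Gamma=U\Lambda$ for some $\Lambda=\operatorname{diag}(\lambda_x)$. Equivalently, $\Omega=UG^\top$ satisfies $\Omega G_x=\lambda_xu_x$ for all $x$.

If $X_*=U_*^\top U_*$ solves (1), then optimizing over one column at a time shows that $U_*$ is critical with $\lambda_x\ge0$. Put $\Omega_*=U_*G^\top$ and $P_x^*=I-u_x^*u_x^{*\top}$. When all $\lambda_x>0$, define
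$$F_x=P_x^*\,\Omega_*B_xU_*^\top,\qquad \bar F=\sum_x(2\lambda_x)^{-1/4}F_x .\tag{2}$$
Rotating $U_*$ conjugates these matrices and preserves their singular values.

**Definition 1 (Non-degenerate task).** A task is non-degenerate if the following hold.

- **(D1)** Every critical $U$ has all $\lambda_x\ne0$, and its rank $m$ satisfies $m(m+1)/2\le n$.
- **(D2)** The program (1) has a unique solution $X_*$.
- **(D3)** If $\operatorname{rank}X_*\ge2$, each of $F_1,\dots,F_n,\bar F$ has a positive and simple largest singular value.

These conditions concern the data alone.

**Proposition 1 (Generic tasks).** *Lebesgue-almost every task is non-degenerate. For each $m\ge1$ with $m(m+1)/2\le n$, there is a nonempty open set of tasks on which $\operatorname{rank}X_*=m$.*

### 3.3 Condensation and Context Sensitivity

**Definition 2 (Condensation, after [4]).** A family of nonzero vectors depending on $\varepsilon$ *condenses* to a unit vector $\mathbf v$ if each member, divided by its norm, tends to $\mathbf v$ or to $-\mathbf v$.

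**Definition 3 (Context sensitivity).** Let $\operatorname{rep}(\mathbf x)$ be the final normalized hidden state at the last position. The context sensitivity of the network is
$$\mathcal S=\max\{|\operatorname{rep}(\mathbf x)-\operatorname{rep}(\mathbf x')|:\ x_s=x_s'\}.$$
A network with $\mathcal S=0$ is a bigram model.

## 4 Theoretical Results

### 4.1 Problem Formulation

Let $\mathcal N(h)=h/\sqrt{|h|^2+\eta}$ be RMS normalization with stabilizer $\eta\ge0$. The customary factor $\sqrt d$ would only rescale $G$ and $B_x$. Write $\hat h=(\mathbf 1+\gamma)\odot\mathcal N(h)$, where each sublayer and the output have their own trainable gain $\gamma$.

**Definition 4 (Pre-norm Transformer).** Start from $h_j=e_{x_j}$, where $E=[e_1,\dots,e_n]\in\mathbb R^{d\times n}$. Each layer $l\in[L]$ performs the updates
$$h_j\leftarrow h_j+\sum_{a}O_aV_a\sum_{k\le j}\alpha^a_{jk}\hat h_k,\qquad h_j\leftarrow h_j+W_l^{[2]}\varphi\big(W_l^{[1]}\hat h_j\big).\tag{3}$$
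Here $a$ runs over the heads of the layer, and $\alpha^a_{jk}$ is the softmax over $k\le j$ of $\langle Q_a\hat h_j,R_{j-k}K_a\hat h_k\rangle$. The matrices $Q_a,K_a,V_a,O_a^\top$ have size $d_h\times d$, with $2\le d_h\le d$. The $R_i$ are fixed matrices, which allows rotary encodings. The map $\varphi$ is any $C^2$ map with $\varphi(0)=0$, such as tanh, GELU or SwiGLU. After the last layer, $\operatorname{rep}(\mathbf x)=\mathcal N(h_s)$ and the logits are $W^\top\hat h_s$, with $W\in\mathbb R^{d\times n}$.

The parameters follow $\dot\theta=-\nabla\mathcal L(\theta)$, where $\mathcal L$ is the expected cross-entropy. We take $\theta(0)=\varepsilon\bar\theta$. The gains in $\bar\theta$ are zero and all other entries are independent standard Gaussians. "Almost surely" refers to $\bar\theta$, which is held fixed as $\varepsilon\to0$.

In Proposition 2 and Theorems 1–3, the task is non-degenerate and
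$$\frac{d(d+1)}2>n,\qquad \eta=\varepsilon^\kappa,\quad \kappa\in(2,\infty].$$
The value $\kappa=\infty$ means $\eta=0$. The condition $\kappa>2$ says that the normalization is active at initialization. The width condition holds, for example, for $d=768$ and $n=50257$.

We use the coordinates
$$r_x=|e_x|,\quad u_x=e_x/r_x,\quad U=[u_1,\dots,u_n],\quad P_x=I-u_xu_x^\top,\quad Z_a=\begin{pmatrix}O_a\\V_a^\top\end{pmatrix}.$$
The matrix $Z$ places the $Z_a$ of all layers side by side, and $A=\sum_aO_aV_a$ is summed over all layers. The vector $Y$ collects all feed-forward weights.

### 4.2 Embedding Dynamics

The first stage has time scale $\varepsilon$. Put $\bar t=t/\varepsilon$, $\tilde W=W/\varepsilon$ and $\rho_x=r_x(0)/\varepsilon$. The leading-order equations are
$$\frac{d\tilde W}{d\bar t}=UG^\top,\qquad \frac{du_x}{d\bar t}=\rho_x^{-2}P_x\tilde WG_x .\tag{4}$$

**Proposition 2 (Effective embedding dynamics).** *Almost surely, the solution of (4) satisfies $U\to U_*$ and $\tilde W/\bar t\to\Omega_*$ as $\bar t\to\infty$, where $U_*^\top U_*=X_*$.*

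From now on, $U_*$ denotes this limit. It depends only on the initial $E/\varepsilon$ and $W/\varepsilon$.

**Theorem 1 (Semidefinite condensation).** *Almost surely, at any times $t$ with $t/\varepsilon\to\infty$ and $t/\sqrt\varepsilon\to0$, the gradient flow of the Transformer satisfies*
$$U(t)\to U_*,\qquad \operatorname{rep}(\mathbf x)\to u^*_{x_s},\qquad \frac{W(t)}t\to\Omega_*,\qquad \mathcal L=\log n-t\big(\langle\Gamma,X_*\rangle+o(1)\big).$$
*Up to these times, the weight matrices inside the layers change by $o(\varepsilon)$.*

The cosine similarities of the embeddings therefore converge to $X_*$, and the slope of the loss is minus the optimal value of (1). Since $\Omega_*G_x=\lambda_xu_x^*$, the output matrix collapses to the same rank as $X_*$.

**Proof sketch.** Details are in Appendices A.2 and A.3.

*(1) Convergence.* In logarithmic time, (4) is gradient ascent of a fixed analytic function, with a diverging learning rate for $U$. The Łojasiewicz inequality gives a limit.

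*(2) Optimality.* An invariant cone excludes saddles almost surely. The remaining limits are rank deficient, which yields a dual certificate for (1).

*(3) Persistence.* The errors made by the full network are integrable in logarithmic time, so they do not move the limit.

### 4.3 Quenching Dynamics

After the first stage, the directions $u_x$ are locked, but the norms $r_x$ and the heads can still move. Put
$$q_x(Z)=\langle F_x,A\rangle=\tfrac12\langle Z,H(F_x)Z\rangle .$$
With primes denoting derivatives in $\sigma=t^2/2$, the leading-order equations are
$$r_x^2r_x'=\frac{\lambda_x\eta}{r_x}-q_x(Z),\qquad Z'=\sum_x\frac{H(F_x)}{r_x}\,Z .\tag{5}$$
The stabilizer pushes each norm up. A token that benefits from attention has $q_x>0$ and pulls its own norm down, which increases the share of attention in its residual stream.

For $\kappa>3$, dividing $r$, $Z$ and $\sigma$ by $\varepsilon$ removes the stabilizer in the limit:
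$$r_x^2r_x'=-q_x(Z),\qquad Z'=\sum_x\frac{H(F_x)}{r_x}\,Z,\qquad (r,Z)(0)=(\rho,\bar Z).\tag{6}$$
Here $\bar Z$ is the corresponding part of $\bar\theta$. This system conserves $\sum_xr_x^2+\frac12|Z|^2$, so the blow-up found in [4] is impossible.

**Theorem 2 (Quenching in finite time).** *Let $\operatorname{rank}X_*\ge2$. Almost surely, the solution of (6) has a finite lifetime $\sigma_*$ and converges to a limit $(r^*,Z_*)$ with the following properties.*

1. *Exactly one token $x_*$ has $r^*_{x_*}=0$, and $q_{x_*}(Z_*)>0$.*
2. *Every $Z_a$ has rank $d_h$ on $[0,\sigma_*]$, and the limits of all $V_a$ and $O_a$ have rank $d_h$.*
3. *No column of $Z_*$ is orthogonal to the top eigenvector of $H(F_{x_*})$.*

*Each token has positive probability of being $x_*$.*

**Proof sketch.** In the coordinates $(r_x^3,Z)$, the flow preserves volume. It is also bounded and has a strict Lyapunov function, so Poincaré recurrence forces almost every orbit to hit the boundary. A flux estimate shows that the hitting point is generic. See Appendix A.4.

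### 4.4 Condensation Dynamics

Say that *the heads condense along $F$* if the rows of all $V_a$ condense to the top right singular vector of $F$, and the columns of all $O_a$ condense to its top left singular vector. This refers to all heads in all layers. Let $T_\delta$ be the first time at which $|Z|=\varepsilon^{1-\delta}$.

**Theorem 3 (Condensation threshold).** *Let $\operatorname{rank}X_*\ge2$. Almost surely, the gradient flow of the Transformer behaves as follows.*

**(i)** *Let $2<\kappa<3$ and $0<\delta<1-\kappa/3$. At $T=T_\delta$ the heads condense along $\bar F$, while $\sup_{t\le T}\mathcal S(t)\to0$. Moreover,*
$$T\sim\eta^{1/6}\left(\frac{3\delta\log(1/\varepsilon)}{2\|\bar F\|}\right)^{2/3}.$$

**(ii)** *Let $3<\kappa<4$ and $0<\delta<1-\kappa/4$. At $T=T_\delta$ the heads condense along $F_{x_*}$, while $\sup_{t\le T}\mathcal S(t)\to0$. Moreover, $T\sim\sqrt{2\sigma_*\varepsilon}$.*

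**(iii)** *Let $4<\kappa\le\infty$. There is a time $T\sim\sqrt{2\sigma_*\varepsilon}$ at which $\mathcal S(T)\ge c$, $r_{x_*}(T)\asymp\varepsilon^2$ and $Z(T)/\varepsilon\to Z_*$. On $[0,T]$, all $d_h$ singular values of every $Z_a$ lie in $[c\varepsilon,C\varepsilon]$.*

*In each case, on $[0,T]$ the loss is $\log n+o(1)$, the key and query matrices change by $o(\varepsilon)$, and $|Y|\le\varepsilon^{1-o(1)}$.*

In case (i), the data determine the direction of condensation relative to the embeddings. In case (ii), one random token determines it for the whole network.

**Proof sketch.** Details are in Appendix A.5.

*(1) Inflation.* For $\kappa<3$, the stabilizer gives $r_x\sim(2\lambda_x\eta)^{1/4}t^{1/2}$. The heads then perform a power iteration with $\bar F$.

*(2) Arrested quenching.* For $3<\kappa<4$, the falling norm is caught at $r_{x_*}\approx\eta/|Z|^2$. This is much smaller than the other norms, so $F_{x_*}$ drives the power iteration. It is much larger than the attention output $|Z|^2$, so the context has no effect yet.

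*(3) Activation.* For $\kappa>4$, the norm reaches the size $\varepsilon^2$ of the attention output before it can be caught.

Without a stabilizer, the failure of rank collapse is permanent.

**Proposition 3 (No collapse without a stabilizer).** *Let $\eta=0$. Almost surely there are $c,C>0$ such that, for every task and every $\varepsilon>0$, all $d_h$ singular values of every $Z_a(t)$ lie in $[c\varepsilon,C\varepsilon]$ for as long as the flow exists.*

## 5 Discussion

### 5.1 Conclusion

With normalization, small initialization produces low rank by two separate mechanisms. The embeddings have low rank because they solve a semidefinite program, and this happens for every small stabilizer. The heads acquire low rank by growing along a top singular direction, and this requires the stabilizer to break scale invariance. Both mechanisms act while attention is still uniform.

### 5.2 Limitations

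The results are asymptotic at fixed dimensions, for gradient flow with untied embeddings. We report no experiments and make no claim about adaptive optimizers. A particular corpus may lie in the null set excluded by Definition 1.

Theorem 3 does not cover $\kappa=3$ or $\kappa=4$. It also does not cover $\operatorname{rank}X_*=1$, where all $F_x$ vanish and higher-order terms take over. Apart from Proposition 3, we prove nothing after time $T$. In particular, later condensation for $4<\kappa<\infty$ is not excluded, and the eventual rank collapse of keys and queries under normalization remains open.

## A Theory Details

### A.1 Expansion of the Gradient

While $|\theta|\le1$, we have $|\dot W|\le C$ and $|\mathcal L-\log n|\le C|W|\le C(\varepsilon+t)$. By Cauchy–Schwarz, $|\theta(t)-\theta(0)|^2\le t(\mathcal L(0)-\mathcal L(t))$. Hence
$$|\theta(t)|+|\mathcal L(t)-\log n|\le C(\varepsilon+t)\qquad\text{when }\varepsilon+t\le c.\tag{7}$$

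Define
$$r=\min_xr_x,\qquad b^2=|Z|^2+|Y|^2,\qquad \beta=|\theta|+\frac{b^2}r+\frac\eta{r^2},$$
$$\hat F_x=P_xWB_xU^\top,\qquad \chi=\beta|W|+\max_x|P_xWG_x| .$$

**Lemma 1.** *If $\beta\le c$, then $\operatorname{rep}(\mathbf x)=u_{x_s}+O(\beta)$ and*
$$\dot W=UG^\top+O(\beta),\qquad r_x^2\dot u_x=P_xWG_x+O(\beta|W|),\tag{8}$$
$$r_x^2\dot r_x=\frac\eta{r_x}\big(\langle u_x,WG_x\rangle+O(\beta|W|)\big)-\langle\hat F_x,A\rangle+O(b^2\chi),\tag{9}$$
$$\dot Z_a=\Big(\sum_x\frac{H(\hat F_x)}{r_x}+O\Big(\frac{\beta|W|}r\Big)\Big)Z_a,\tag{10}$$
$$|\dot Y|\le C\frac\chi r|Y|,\qquad |(\dot Q_a,\dot K_a)|\le C\beta|W|\,|(Q_a,K_a)|.\tag{11}$$
*The error in (10) is a $2d\times2d$ matrix.*

*Proof.* **Forward pass.** Every sublayer has output $O(b^2)$, and its Jacobian with respect to its normalized inputs is $O(b^2)$. At a position holding token $x$, every hidden state therefore has the form $h=e_x+\Delta$ with $|\Delta|\le Cb^2$. Both $\mathcal N(h)$ and $\hat h$ equal $u_x+O(\beta)$, and attention is uniform up to $O(\beta)$. At the final normalization, with $x=x_s$, this gives
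$$\Delta=AUf+\Delta_x^{\rm ff}+O(\beta b^2),\qquad \Delta^{\rm ff}_x=\sum_lW_l^{[2]}\varphi(W_l^{[1]}u_x).\tag{12}$$

The Jacobian of $\mathcal N$ is the symmetric matrix
$$J(h)=\frac1{\sqrt{|h|^2+\eta}}\Big(I-\frac{hh^\top}{|h|^2+\eta}\Big)=\frac{P_x+O(\beta)}{r_x}.$$
It satisfies $J(h)h=\eta(|h|^2+\eta)^{-3/2}h$ exactly. Writing $r_xu_x=h-\Delta$ gives the finer radial estimate
$$r_x^2J(h)u_x=\frac\eta{r_x}\big(u_x+O(\beta)\big)-P_x\Delta+O(\beta b^2).\tag{13}$$

**Backward pass.** Fix a sample. For each application of $\mathcal N$, let $p$ be the negative gradient of the sample loss with respect to its output. At the final application, $p=Wg+O(\beta|W|)$.

Let $\tilde p_j$ be the negative gradient with respect to the residual stream at position $j$ and a given depth. It is the sum of $J(h)p$ over later applications at that position. Backward induction over the sublayers gives $|\tilde p_j|\le C|W|/r$, and $|p|\le Cb^2|W|/r\le C\beta|W|$ at every non-final application. Thus, at every depth,
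$$\tilde p_j=r_{x_j}^{-1}\big(1_{j=s}P_{x_s}Wg+O(\beta|W|)\big).\tag{14}$$

**Parameter gradients.** The first formula in (8) is immediate from the forward pass. The second follows from (14), $\dot e_x=\mathbb E\sum_{j:x_j=x}\tilde p_j$ and $\dot u_x=P_x\dot e_x/r_x$.

For (9), pair (13) with each $p$. Non-final applications contribute $O((\eta/r_x+b^2)\beta|W|)$. For the final one, insert (12) and use
$$\mathbb E\big[1_{x_s=x}\langle P_xWg,AUf+\Delta_x^{\rm ff}\rangle\big]=\langle\hat F_x,A\rangle+\langle P_xWG_x,\Delta_x^{\rm ff}\rangle .$$

Next, $\dot O_a=M_aV_a^\top$ and $\dot V_a=O_a^\top M_a$, where
$$M_a=\mathbb E\sum_j\tilde p_j\Big(\sum_k\alpha^a_{jk}\hat h_k\Big)^\top=\sum_x\frac{\hat F_x}{r_x}+O\Big(\frac{\beta|W|}r\Big).$$
This is (10).

In the feed-forward gradients, replace $\hat h_j$ by $u_{x_j}$ and $\tilde p_j$ by its leading term. The error is $O(\beta|W||Y|/r)$. Averaging over samples with $x_s=x$ then replaces $P_xWg$ by $P_xWG_x$, which gives the first bound in (11). The gradient with respect to an attention logit is $O(b^2|W|/r)$, which gives the second. ∎

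### A.2 Proof of Proposition 2

We use the Łojasiewicz inequality [19] in the following form. Let $\Phi$ be analytic near a compact subset of an analytic Riemannian manifold, and let $\Phi_0\in\mathbb R$. Then there are $\mu\in[\frac12,1)$ and $c>0$ such that $|\nabla\Phi|\ge c|\Phi-\Phi_0|^\mu$ at all points of the subset where $|\Phi-\Phi_0|\le c$.

Put $\tau=\log\bar t$, $\Omega=\tilde W/\bar t$ and $k_x=e^{2\tau}/\rho_x^2$. Then (4) becomes
$$\partial_\tau\Omega=\nabla_\Omega\Phi,\qquad \partial_\tau u_x=k_x\nabla_{u_x}\Phi,\qquad \Phi(\Omega,U)=\langle\Omega,UG^\top\rangle-\tfrac12|\Omega|^2,$$
where $\nabla_\Omega\Phi=UG^\top-\Omega$ and $\nabla_{u_x}\Phi=P_x\Omega G_x$.

**Step 1: Every solution converges.** The matrix $\Omega$ is bounded for $\tau\ge0$. Eventually $k_x\ge1$, so $\partial_\tau\Phi\ge|\nabla\Phi|^2$ and $\Phi$ increases to a limit $\Phi_\infty$. Unless the solution is stationary, for large $\tau$ we have
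$$-\partial_\tau(\Phi_\infty-\Phi)^{1-\mu}\ge c|\nabla\Phi|\ge c|\partial_\tau\Omega| .$$
Hence $\Omega$ converges. Along some sequence of times, $\nabla\Phi\to0$ and $U\to U_\circ$. Then $U_\circ$ is critical and $\Omega\to U_\circ G^\top$.

By (D1), the multipliers of $U_\circ$ are nonzero. The quantity $m_x=\operatorname{sgn}(\lambda_x)\langle u_x,u_x^\circ\rangle$ satisfies
$$\partial_\tau m_x=k_x\big(|\lambda_x|(1-m_x^2)+o(1)\big)\qquad(\tau\to\infty).$$
On each compact subinterval of $(-1,1)$, it eventually increases at a rate bounded below. So $m_x$ tends to $1$ or to $-1$, and the chosen sequence identifies the limit of $u_x$ as $u_x^\circ$.

**Step 2: Unstable limits have probability zero.** Fix a critical $U_\circ$, with projectors $P_x^\circ$. Near it, use the coordinates
$$\omega=\Omega-U_\circ G^\top,\qquad \zeta_x=P_x^\circ u_x-\lambda_x^{-1}P_x^\circ\omega G_x .$$
Define the symmetric operator $\mathcal H\omega=\sum_x\lambda_x^{-1}P_x^\circ\omega G_xG_x^\top-\omega$.

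Consider two solutions that remain in the coordinate ball of radius $\delta$ for all $\tau\ge\tau_0$, where $k_x(\tau_0)\ge1/\delta$ for all $x$. Denote their difference again by $(\omega,\zeta)$, and put $D=|\omega|+|\zeta|$. Linearization gives
$$\partial_\tau\omega=\mathcal H\omega+\sum_x\zeta_xG_x^\top+O(\delta D),\qquad \partial_\tau\zeta_x=k_x\big(-\lambda_x\zeta_x+O(\delta D)\big).$$
Split $\omega=\omega_++\omega_-$ along the positive and nonpositive spectrum of $\mathcal H$. Let $h_0>0$ be a lower bound for the positive eigenvalues. Set
$$p_+=\max\Big(|\omega_+|,\,M\max_{\lambda_x<0}|\zeta_x|\Big),\qquad p_-=\max\Big(|\omega_-|,\,M\max_{\lambda_x>0}|\zeta_x|\Big).$$

Suppose that $p_-\le p_+$ and $p_+>0$. Then $|\zeta|\le Cp_+/M$ and $D\le Cp_+$. Choose $M$ large and then $\delta$ small. A term in the first maximum that equals $p_+$ has derivative at least
$$\min\big\{h_0-C/M-C\delta,\ \min_x k_x(|\lambda_x|-CM\delta)\big\}\,p_+\ \ge\ \tfrac23h_0p_+ .$$
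A term in the second maximum that equals $p_+$ has derivative at most $(C/M+C\delta)p_+\le\frac13h_0p_+$.

If $p_+>p_-$ at $\tau_0$, this inequality therefore persists and $p_+$ grows exponentially. That is impossible inside the ball. So any two such solutions satisfy $p_+\le p_-$ at $\tau_0$, and their positions lie on a Lipschitz graph over the coordinates appearing in $p_-$. The graph has measure zero unless
$$\lambda_x>0\ \text{ for all }x\qquad\text{and}\qquad\mathcal H\preceq0.\tag{15}$$

Cover the critical points violating (15) by countably many such balls, and let $\tau_0$ range over large integers. Given $\rho$, the flow maps of (4) are diffeomorphisms and the initial point has a density. Hence the limit $U_*$ satisfies (15) almost surely.

**Step 3: Optimality.** By (D1) and the width condition, $\operatorname{rank}U_*<d$. Take a unit vector $v$ with $v^\top U_*=0$. Testing $\mathcal H\preceq0$ on $\omega=vw^\top$ for all $w$ gives $G\Lambda^{-1}G^\top\preceq I$, which is equivalent to $\Gamma\preceq\Lambda$. Every feasible $X$ then satisfies
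$$\langle\Gamma,X\rangle\le\operatorname{tr}\Lambda=\langle\Gamma,U_*^\top U_*\rangle .$$
By (D2), $U_*^\top U_*=X_*$. ∎

### A.3 Proof of Theorem 1

Fix $0<\nu<\min(\frac13,\kappa-2)$. Call the flow *regular* on $[0,T]$ if, throughout this interval,
$$t\le\varepsilon^{1/3},\qquad\beta\le\varepsilon^\nu,\qquad r_x(t)\le r_x(0)+\sqrt{\varepsilon(\varepsilon+t)}\quad(x\in[n]).\tag{16}$$

**Lemma 2 (Locking).** *Almost surely, for every $\delta_0>0$ there is $\bar t_0$ such that the following holds for small $\varepsilon$. If the flow is regular on $[0,T]$, then*
$$|W(t)/t-\Omega_*|+|U(t)-U_*|\le\delta_0\qquad\text{for }\varepsilon\bar t_0\le t\le T.$$

*Proof.* Fix $\bar t_0$ and consider $t\le\varepsilon\bar t_0$. While $r\ge r(0)/2$ and $b\le2b(0)$, we have $\beta\to0$. By (7) and Lemma 1, the $r_x$ and $b$ change by $O(\eta/\varepsilon+\varepsilon^2)=o(\varepsilon)$, so these bounds persist. By (8) and Grönwall's inequality, $(W/\varepsilon,U)$ converges to the solution of (4) on this interval.

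Put $\Omega=W/t$, $\tau=\log(t/\varepsilon)$ and $\tau_0=\log\bar t_0$. By Proposition 2, taking $\bar t_0$ large and then $\varepsilon$ small makes $(\Omega,U)(\tau_0)$ as close to $(\Omega_*,U_*)$ as we wish.

For $\tau\ge\tau_0$, regularity gives $\beta\le e^{-\nu\tau}$ and $k_x:=t^2/r_x^2\ge ce^\tau$. Let $\mathcal B$ be a small closed ball around $\Omega_*$ on which $|\Omega G_x|\ge\lambda_x/2$. While $\Omega\in\mathcal B$, (8) reads
$$\partial_\tau\Omega=UG^\top-\Omega+O(e^{-\nu\tau}),\qquad\partial_\tau u_x=k_x\big(P_x\Omega G_x+O(e^{-\nu\tau})\big).$$
The angle $\psi_x$ between $u_x$ and $\Omega G_x$ therefore satisfies
$$\partial_\tau\psi_x\le-k_x(c\psi_x-Ce^{-\nu\tau})+C\qquad\text{when }0<\psi_x\le1.$$

Fix a small $w_0>0$ and put $w(\tau)=w_0e^{-\nu(\tau-\tau_0)}$. For $\tau_0$ large we have $\psi_x(\tau_0)<w_0$. At a point where $\psi_x=w$, the right side above is at most $-cw_0e^{\tau_0}+C<\partial_\tau w$. Hence $\psi_x\le w$, and
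$$\partial_\tau\Omega=\nabla\Psi(\Omega)+O(w),\qquad\Psi(\Omega)=\sum_x|\Omega G_x|-\tfrac12|\Omega|^2 .$$
The function $\Psi=\max_U\Phi(\cdot,U)$ is analytic on $\mathcal B$. Since $\max_\Omega\Phi(\Omega,U)=\frac12\langle\Gamma,U^\top U\rangle$, it attains its global maximum at $\Omega_*$.

Following [20], we absorb the error into the energy. Put $\mathcal E=\Psi(\Omega_*)-\Psi(\Omega)+C_1w^2>0$. For $C_1$ large, independently of $w_0$ and $\tau_0$,
$$\partial_\tau\mathcal E\le-\tfrac14(|\nabla\Psi|+w)^2,\qquad\mathcal E^\mu\le C(|\nabla\Psi|+w).$$
The second bound uses the Łojasiewicz inequality and $\mu\ge\frac12$. It follows that the path of $\Omega$ has length at most $C\mathcal E(\tau_0)^{1-\mu}$, which can be made arbitrarily small. So $\Omega$ stays in $\mathcal B$ and close to $\Omega_*$. Together with $\psi_x\le w_0$, this proves the lemma. ∎

Now let $T=o(\sqrt\varepsilon)$. Run the flow until time $T$, stopping earlier if $r=r(0)/2$, if $b=2b(0)$, or if a bound in (16) is attained.

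Before stopping, $\beta\le C(\sqrt\varepsilon+\varepsilon^{\kappa-2})=o(\varepsilon^\nu)$. By (10) and (11), the matrices inside the layers change by at most $C(\varepsilon+T)^2=o(\varepsilon)$. By (9), $\dot r_x\le C(\varepsilon+t)(\eta/r_x^3+1)$, and comparison gives
$$r_x(t)\le r_x(0)+C\eta^{1/4}(\varepsilon+t)^{1/2}+C(\varepsilon+t)^2 .\tag{17}$$
This is strictly stronger than the last bound in (16).

For $t\ge\varepsilon\bar t_0$, Lemma 2 makes the $\eta$-term of (9) nonnegative, so $\dot r_x\ge-C(\varepsilon+t)$. Combined with the estimate on $[0,\varepsilon\bar t_0]$, this gives $r_x\ge r_x(0)-o(\varepsilon)$.

No early stop can therefore occur, and the flow is regular on $[0,T]$. Lemmas 1 and 2 give the three limits. Finally,
$$\mathcal L=\log n-\langle W,UG^\top\rangle+O(\beta|W|),\qquad|\Omega_*|^2=\langle\Gamma,X_*\rangle,$$
which gives the formula for the loss. ∎

### A.4 Proof of Theorem 2

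The matrices $F_x$ depend on the seed, and we first remove this dependence. Fix a factor $U_\circ\in\mathbb R^{d\times n}$ of $X_*$. Write $U_*=\mathsf RU_\circ$, where the orthogonal matrix $\mathsf R$ is a measurable function of the initial $E/\varepsilon$ and $W/\varepsilon$. The matrix $\operatorname{diag}(\mathsf R,\mathsf R)^\top\bar Z$ is standard Gaussian and independent of $\rho$. It thus suffices to treat fixed $F_x$ and Lebesgue-almost every initial point of (6).

**Step 1: An invariant volume.** System (6) is gradient ascent of $\sum_xq_x(Z)/r_x$. It conserves $\mathcal I=\sum_xr_x^2+\frac12|Z|^2$. With $v_x=r_x^3/3$, we have $v_x'=-q_x(Z)$. Since $\operatorname{tr}H(F_x)=0$, the flow preserves Lebesgue measure in $(v,Z)$.

Work in the bounded invariant set $\mathcal D=\{v_x>0\ \forall x,\ \mathcal I<\mathcal I_0\}$, with $\mathcal I_0$ arbitrary. There $|v'|\le C$. Write $p(\sigma)$ for the orbit of $p$. For measurable $\psi\ge0$ and $S>0$, Fubini's theorem gives
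$$\int_{\mathcal D}\int_0^{\min(S,\sigma_*(p))}\psi(p(\sigma))\,d\sigma\,dp\le S\int_{\mathcal D}\psi .\tag{18}$$

**Step 2: Finite lifetime.** The time-one map sends $\{\sigma_*=\infty\}$ injectively into itself and preserves volume. By Poincaré recurrence, almost every point of this set is recurrent. A recurrent point of a gradient flow is an equilibrium. Equilibria lie in $\{q_1=0\}$, which is null because $F_1\ne0$. Hence $\sigma_*<\infty$ almost everywhere.

The function $\psi=\sum_xv_x^{-1/3}$ is integrable on $\mathcal D$. By (18), $\int_0^{\sigma_*}d\sigma/r<\infty$ almost everywhere. Each $Z_a$ thus solves a linear equation with integrable coefficients. It converges and keeps its rank on $[0,\sigma_*]$. The vector $v$ converges too, and some coordinate of its limit vanishes, since otherwise the solution could be continued.

**Step 3: The endpoint is generic.** We use a flux argument in the spirit of [21]. Let $\Sigma$ be a compact subset of the hyperplane $\{v_x=0\}$ that is null within this hyperplane. Let $\Sigma_\delta$ be its $\delta$-neighborhood in the hyperplane.

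An orbit ending in $\Sigma$ spends time at least $\ell/C$ in the slab $(0,\ell)\times\Sigma_\delta$, for all sufficiently small $\ell$. Apply (18) to the indicator of this slab, divide by $\ell$, and let $\ell\to0$. By Fatou's lemma, the initial points whose orbits end in $\Sigma$ before time $S$ have volume at most $CS\operatorname{vol}(\Sigma_\delta)$. This tends to zero with $\delta$.

Take $\Sigma$ to consist of the points of $\overline{\mathcal D}\cap\{v_x=0\}$ at which one of the following holds:

- another coordinate of $v$ vanishes;
- $q_x(Z)=0$;
- some $V_a$ or $O_a$ has rank less than $d_h$;
- some column of $Z$ is orthogonal to the top eigenvector of $H(F_x)$.

Each condition defines a proper algebraic subset, so almost every endpoint avoids all of them. Since $v_{x_*}$ reaches zero from above, the nonzero number $q_{x_*}(Z_*)$ is positive. This proves properties 1–3.

Finally, $H(F_x)$ is nonzero and traceless, so $q_x(Z_0)>0$ for some $Z_0$. Start with $Z$ near $Z_0$, with $r_x$ small, and with the other norms near one. Then $v_x$ decreases at a rate bounded below. It vanishes after time $O(r_x(0)^3)$, during which $Z$ moves by $O(r_x(0)^2)$. So $x_*=x$ on a nonempty open set. ∎

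### A.5 Proof of Theorem 3

**Lemma 3 (Power iteration).** *Let $F$ have a positive and simple largest singular value, and let $w$ be a unit top eigenvector of $H(F)$. Suppose that $\partial_\vartheta z=(H(F)+o(1))z$ uniformly on an interval starting at zero, and that $z(0)/\varepsilon\to z_0$ with $\langle z_0,w\rangle\ne0$. For bounded $\vartheta$ we have $z/\varepsilon-e^{\vartheta H(F)}z_0\to0$. If $\vartheta\to\infty$, then $z/|z|\to\pm w$ and $\log(|z|/\varepsilon)\sim\|F\|\vartheta$.*

*Proof.* The first claim is Grönwall's inequality. The tangent $\xi$ of the angle between $z$ and the line through $w$ satisfies $\partial_\vartheta\xi\le-c\xi+o(1)(1+\xi^2)$. Hence $\xi\le Ce^{-c\vartheta}+o(1)$. Also, $\partial_\vartheta\log|z|=\|F\|+O(\xi^2)+o(1)$. ∎

The two halves of $w$ are proportional to the top left and right singular vectors of $F$. Alignment of every column of $Z$ with $\pm w$ therefore means that the heads condense along $F$.

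Let $t_1=\varepsilon^{3/4}$. By Appendix A.3, the flow is regular up to $t_1$. For $t\ge t_1$, as long as it remains regular, Lemma 2 gives $W=t(\Omega_*+o(1))$, $U=U_*+o(1)$ and $\chi=o(t)$. In the time $\sigma=t^2/2$, Lemma 1 becomes
$$r_x^2r_x'=(\lambda_x+o(1))\frac\eta{r_x}-q_x(Z)+o(b^2),\tag{19}$$
$$Z_a'=\Big(\sum_x\frac{H(F_x)}{r_x}+o\Big(\frac1r\Big)\Big)Z_a,\qquad|Y'|=o\Big(\frac{|Y|}r\Big).\tag{20}$$
All errors are uniform in time. On a regular interval, $\mathcal S=O(\beta)\to0$. In all three cases, the claims about the loss, keys and queries follow from (7) and (11).

**Case (i).** Starting from $t_1$, stop when a bound in (16) is attained or when one of the following occurs:
$$|Z|=\varepsilon^{1-\delta},\qquad|Y|=\varepsilon^{1-\delta},\qquad\max_xr_x=\eta^{1/3}\log(1/\varepsilon).$$
Since $2-2\delta>2\kappa/3$, we have $b^2r_x=o(\eta)$ before stopping. So (19) gives
$$(r_x^4)'=(4\lambda_x+o(1))\eta .$$
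Between $t_1$ and $t=\sqrt\varepsilon$, this implies $\int d\sigma/r\le C\varepsilon^{3/4}\eta^{-1/4}\to0$. Thus $Z$ and $Y$ change by $o(\varepsilon)$ there.

By (17), $r_x(t_1)^4=o(\eta\varepsilon)$. For $t\ge\sqrt\varepsilon$ we therefore have $r_x\sim(2\lambda_x\eta)^{1/4}t^{1/2}$. Use the clock
$$\vartheta=\tfrac23\eta^{-1/4}\big(t^{3/2}-\varepsilon^{3/4}\big).$$
Then (20) gives $\partial_\vartheta Z_a=(H(\bar F)+o(1))Z_a$ and $|Y|\le C\varepsilon e^{o(\vartheta)}$. Since $\bar Z$ is independent of $U_*$, Lemma 3 applies almost surely to every column.

The bound $|Z|\le\varepsilon^{1-\delta}$ now forces $\vartheta\le C\log(1/\varepsilon)$. Consequently,
$$|Y|\le\varepsilon^{1-o(1)},\qquad t\le C\eta^{1/6}\log^{2/3}(1/\varepsilon),\qquad r_x\le C\eta^{1/3}\log^{1/3}(1/\varepsilon).$$
We also have $c\varepsilon\le r_x\le r_x(t_1)+C\eta^{1/4}t^{1/2}$ and $b^2/r\le\eta/r^2\le C\varepsilon^{\kappa-2}$. So the bounds in (16) remain strict, and the stopping time is $T_\delta$.

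At that time, Lemma 3 gives condensation along $\bar F$ and $\|\bar F\|\vartheta\sim\delta\log(1/\varepsilon)$. This is the stated formula for $T$.

**Approach to quenching for $\kappa>3$.** By Appendix A.3, $(r_x,Z)(t_1)/\varepsilon\to(\rho_x,\bar Z)$. Divide the norms, $Z$ and $\sigma$ by $\varepsilon$. Since $\eta/\varepsilon^3\to0$, equations (19)–(20) are a vanishing perturbation of (6). By Grönwall's inequality, the rescaled solution converges to that of (6) on compact subsets of $[0,\sigma_*)$. There $r_x\asymp\varepsilon$ and $b=O(\varepsilon)$, so regularity persists.

Let the endpoint of the compact interval approach $\sigma_*$ sufficiently slowly. We obtain times $t_2\sim\sqrt{2\sigma_*\varepsilon}$ up to which the flow is regular and the convergence is uniform. Write $\varrho=r_{x_*}$. At $t_2$,
$$Z/\varepsilon\to Z_*,\qquad r_x/\varepsilon\to r_x^*,\qquad|Y|\le C\varepsilon,\qquad\frac\varepsilon{\log(1/\varepsilon)}\le\varrho=o(\varepsilon).$$

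From $t_2$ on, use the clock $d\vartheta=d\sigma/\varrho$. Stop if another norm changes by a factor of two, or if $\varrho=2\varrho(t_2)+\eta^{1/3}$. Before stopping, $\varrho=o(\varepsilon)$ and all other norms are of order $\varepsilon$.

**Case (ii).** Choose $\nu$ so that also $\nu<4-\kappa-4\delta$. In addition to the two stops above, stop at $T_\delta$ or when a bound in (16) is attained. By (20),
$$\partial_\vartheta Z_a=(H(F_{x_*})+o(1))Z_a,\qquad|Y|\le C\varepsilon e^{o(\vartheta)} .$$

We claim that $q_{x_*}(Z)\ge c|Z|^2$ before stopping. It suffices to check sequences of times along which $\vartheta$ is bounded or tends to infinity. In the first case, use Lemma 3 and the fact that the Rayleigh quotient of $e^{\vartheta H(F_{x_*})}Z_*$ is nondecreasing and initially positive. In the second, Lemma 3 and Theorem 2 show that every column aligns with the top eigenvector. This proves the claim.

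It follows that $|Z|\ge c\varepsilon e^{c\vartheta}$. Hence $b\le C|Z|$, $\vartheta\le C\log(1/\varepsilon)$ and $|Y|\le\varepsilon^{1-o(1)}$. Equation (19) now gives
$$c\eta-C\varrho|Z|^2\le\partial_\vartheta(\varrho^3)\le C\eta-c\varrho|Z|^2 .\tag{21}$$
Since $c\varepsilon\le|Z|\le\varepsilon^{1-\delta}$, comparison yields
$$c\eta\varepsilon^{2\delta-2}\le\varrho\le\max\big(\varrho(t_2),C\eta/\varepsilon^2\big).$$
The upper bound excludes the stop on $\varrho$, because $\eta/\varepsilon^2=o(\eta^{1/3})$. The lower bound gives $b^2/r+\eta/r^2\le C\varepsilon^{4-\kappa-4\delta}=o(\varepsilon^\nu)$.

Integrating the upper bound in (21) gives
$$\int|Z|^2d\sigma=\int\varrho|Z|^2d\vartheta\le C\varrho(t_2)^3+C\eta\log(1/\varepsilon)=o(\varepsilon^3).$$
So $\sigma$ advances by $o(\varepsilon)$. By (19), every other $r_x^3$ changes by $o(\varepsilon^3)$. The only possible stop is thus $T_\delta$, and $T_\delta\sim t_2$. At that time $\vartheta\to\infty$, and Lemma 3 gives condensation along $F_{x_*}$.

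**Case (iii).** Fix a large constant $M$. The constants $c,C$ in this proof do not depend on it. In addition to the two common stops, stop when $\varrho=M\varepsilon^2$, when $b=2b(t_2)$, or when $\vartheta=1/M$. Since $\kappa>4$, we have $\beta\le C/M$ before stopping, so Lemma 1 applies.

The flow need not be regular now, so we control $W$ and $U$ directly. The time $\sigma$ advances by $\int\varrho\,d\vartheta=o(\varepsilon)$. Hence $t\sim t_2$, and $|\dot W|\le C$ gives $W/t\to\Omega_*$. By (8),
$$\dot u_x=tr_x^{-2}\big(\lambda_xP_xu_x^*+O(1/M)\big),$$
which keeps $|u_x-u_x^*|\le C/M$. Thus (19)–(20) hold with each factor $o(1)$ replaced by $O(1/M)$.

In particular, $|\partial_\vartheta Z|+|\partial_\vartheta Y|\le C\varepsilon$, so $Z/\varepsilon=Z_*+O(1/M)$. For $M$ large,
$$\tfrac12\partial_\vartheta(\varrho^2)\le C\eta/\varrho-\varepsilon^2\big(q_{x_*}(Z_*)-C/M\big)\le-c\varepsilon^2 .$$
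Therefore $\vartheta\le C\varrho(t_2)^2/\varepsilon^2\to0$. The matrices $Z$, $Y$ and the other norms change by $o(\varepsilon)$, and $\varrho$ decreases. The flow thus stops at a time $T\sim t_2$ with $\varrho=M\varepsilon^2$ and $Z/\varepsilon\to Z_*$. The bounds on singular values follow from property 2 of Theorem 2 and compactness of $[0,\sigma_*]$.

It remains to bound $\mathcal S(T)$. Write $x=x_*$, and let $A_*$ be the value of $A$ at $Z_*$. We have
$$0<q_x(Z_*)=\mathbb E\big[1_{x_s=x}\langle P_x^*\Omega_*g,\,P_x^*A_*U_*f\rangle\big],\qquad\mathbb E\big[1_{x_s=x}P_x^*\Omega_*g\big]=0 .$$
So $P_x^*A_*U_*f$ takes different values on two contexts $\mathbf x,\mathbf x'$ ending in $x$. By (12) and the expansion of $J$,
$$\operatorname{rep}(\mathbf x)-\operatorname{rep}(\mathbf x')=M^{-1}\big(P_x^*A_*U_*(f-f')+O(1/M)\big).$$
For fixed large $M$, this is bounded away from zero as $\varepsilon\to0$. ∎

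### A.6 Proof of Proposition 3

Multiplying $E$, all $O_a$ and all $W_l^{[2]}$ by one positive number rescales every hidden state by that number. For $\eta=0$, the loss is unchanged. Hence the flow conserves
$$|E|^2+\sum_a|O_a|^2+\sum_l|W_l^{[2]}|^2 .$$
The loss depends on $O_a$ and $V_a$ only through $O_aV_a$, so the flow also conserves
$$O_a^\top O_a-V_aV_a^\top=Z_a^\top\operatorname{diag}(I,-I)Z_a=\varepsilon^2D_a .$$
The matrix $D_a$ depends only on $\bar\theta$ and is almost surely invertible. The two laws together give $|Z_a|\le C\varepsilon$. For a unit vector $w$, the second gives $c\varepsilon^2\le\varepsilon^2|D_aw|\le|Z_a|\,|Z_aw|$. Thus $|Z_aw|\ge c\varepsilon$. ∎

### A.7 Proof of Proposition 1

The affine map $\pi\mapsto G$ sends the interior of the simplex onto an open subset of $\mathcal G=\{G:\mathbf 1^\top G=0\}$ containing zero. Almost every $G\in\mathcal G$ has rank $n-1$ and no zero column. Let $\Gamma^{\rm off}\in\mathbb R^{n_0}$, with $n_0=n(n-1)/2$, be the off-diagonal part of $\Gamma$.

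At such a $G$, the map $G\mapsto(\Gamma^{\rm off},\Gamma_{xx})$ is a submersion for each $x$. Indeed, a covector annihilating its differential is a symmetric matrix $S$ with $GS=0$ and diagonal supported at $x$. Then $S$ is a multiple of $kk^\top$, where $k$ spans $\ker G$. If $S\ne0$, then $k$ is parallel to $\iota_x$, contradicting $G_x\ne0$. Null sets of values of $\Gamma^{\rm off}$ or of $(\Gamma^{\rm off},\Gamma_{xx})$ therefore correspond to null sets of tasks.

**(D1).** Let $U$ be critical of rank $m$. Put $X=U^\top U$ and $S=\Lambda-\Gamma$, so that $XS=0$. Symmetric matrices of rank at most $n-m$ form a set of dimension $n_0+n-m(m+1)/2$. If $m(m+1)/2>n$, then $\Gamma^{\rm off}=-S^{\rm off}$ lies in a null set. This is the count of [18].

The possible $X$ form a semialgebraic set of dimension $n(m-1)-m(m-1)/2$. For each of them, $S$ lies in a linear space of dimension $(n-m)(n-m+1)/2$. These two numbers sum to $n_0$. If $\lambda_x=0$, then $(\Gamma^{\rm off},\Gamma_{xx})=-(S^{\rm off},S_{xx})$ lies in a set of dimension at most $n_0$ inside $\mathbb R^{n_0+1}$.

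**(D2).** The value of (1) minus $\operatorname{tr}\Gamma$ is a convex function of $\Gamma^{\rm off}$, and $2X^{\rm off}$ is a subgradient for every optimizer $X$. A finite convex function is differentiable almost everywhere, so the optimizer is almost always unique.

**(D3).** Fix $G$ satisfying (D1) and (D2), with $m=\operatorname{rank}X_*\ge2$. Let $\mathcal R$ be the range of $U_*$, and let $\mathcal R'=U_*(\mathbf 1^\perp)$. Then $\mathcal R'$ is nonzero and has codimension at most one in $\mathcal R$. Also $\Omega_*(\mathbf 1^\perp)=\mathcal R$, because $\Omega_*G_x=\lambda_xu_x^*$.

On the tasks with this $G$, the maps $F_x:\mathcal R\to P_x^*\mathcal R$ and $\bar F:\mathcal R\to\mathcal R$ are affine in $\pi$. Let $\Xi$ be a matrix with zero row and column sums, and add $\Xi_{yz}$ to the mass of $((z,\dots,z,x),y)$. This fixes $G$ and adds $\frac{s-1}s\Xi$ to $B_x$. Hence the restriction of $F_x$ to $\mathcal R'$ can be varied in every direction. The same holds for $\bar F$, since $\sum_xP_x^*\mathcal R=\mathcal R$ when $m\ge2$.

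Let $F$ be any of these maps. In an orthonormal basis adapted to $\mathcal R'$, at most one of its columns is fixed. The remaining columns can be chosen orthogonal to it and to each other, with lengths that give $FF^\top$ a simple spectrum on the target space. So $|F|^2$ times the discriminant of $FF^\top$ on that space is a nonzero polynomial on the affine hull of these tasks. The set where (D3) fails is semialgebraic, and Fubini's theorem shows that it is null.

**All ranks occur.** We use the extreme points of the feasible set described in [22]. Let $m(m+1)/2\le n$, so that $m\le n-1$. Choose $U_\circ\in\mathbb R^{m\times n}$ with unit columns whose outer products span the symmetric matrices. Let $\Pi$ be the orthogonal projector onto the range of $X_\circ=U_\circ^\top U_\circ$. For small $\alpha>0$, some interior task has $\Gamma=\alpha\Pi$.

A feasible $X$ satisfies $\langle\Pi,X\rangle\le n$, with equality only if $X=U_\circ^\top DU_\circ$ for a symmetric $D$. The unit diagonal then forces $D=I$. So $X_\circ$ is the unique optimizer, and $\Lambda-\Gamma=\alpha(I-\Pi)$ has rank $n-m$.

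For nearby tasks, every optimizer $X$ is close to $X_\circ$, and its multipliers $\lambda_x=(\Gamma X)_{xx}$ are close to $\alpha$. Hence $\operatorname{rank}X\ge m$ and $\operatorname{rank}(\Lambda-\Gamma)\ge n-m$. Since $X(\Lambda-\Gamma)=0$, the rank of $X$ equals $m$. ∎
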